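# A Short Proof of the Existence Criterion for Matérn Kernels on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Symmetric Spaces. 3 Matérn Kernels on Symmetric Spaces. 4 Application to Positive Definite Matrices.

## 1 Introduction

Gaussian process regression starts from a covariance kernel, and a Matérn kernel is a common choice. On a curved space these kernels are specified by their spectral densities, so one first has to know when such a density has finite mass.

For noncompact symmetric spaces this was settled by Azangulov [2, Th. 21]: on a space of dimension $d$, the Matérn kernel with exponent $\nu$ is well defined exactly when $\nu>d/2$. We regard this as the main theorem of [2]. The other theorems there are quoted results, immediate consequences of quoted results, or short variance computations. The construction is developed further in [3].

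In this work we prove the criterion by applying the Plancherel identity to one bump function at all scales. A single comparison gives sufficiency, necessity and the endpoint. It needs no formula or estimate for the Plancherel measure, and it works on every symmetric space.

**Notation.** For $A,B\in[0,\infty]$ we write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constant $C$ never depends on the scale $r$ or the spectral parameter $\lambda$.

### 1.1 Matérn Kernels on Euclidean Spaces

On $\mathbb R^d$ a Matérn spectral density has the form $(a+|w|^2)^{-\nu}$ with $a>0$. As in [2, Sec. 3.4], $\nu$ denotes the whole exponent.

Let $\psi\ne0$ be a smooth, radial, compactly supported function and put $f_r(x)=r^{-d}\psi(x/r)$. For $\nu>0$ and $w\neq0$, changes of variables give

$$\int_0^\infty|\hat f_r(w)|^2\,r^{2\nu-1}\,\mathrm dr=C|w|^{-2\nu},\qquad \int_{\mathbb R^d} f_r^2\,\mathrm dx=C'r^{-d}.\tag{1}$$

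Thus the tail of the density is a mixture of the functions $|\hat f_r|^2$, whose masses are known from the Plancherel identity. A curved space has no dilations, but we will see that for $r\le1$ this picture survives up to constants.

### 1.2 Earlier Approaches

The proof in [2] starts from the Gindikin–Karpelevich formula, which writes the Harish-Chandra $c$-function as a product of Beta functions over the positive roots. Asymptotics of Gamma quotients then give an upper bound for the Plancherel density everywhere and a separate lower bound on a cone. Finally, the Iwasawa decomposition identifies the resulting exponent with $d$.

Two other routes are available. One can insert short-time heat kernel bounds into the integral that expresses a Matérn kernel through heat kernels. See [1] for such bounds, and [10, Prop. 3.11] for their use in controlling a Plancherel measure. For sufficiency one can also use the Sobolev embedding on manifolds of bounded geometry, as in [5, Th. 8]. In both cases the quoted estimate carries the difficulty. Our argument uses none of these three kinds of estimates.

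Its ingredients have classical origins. Eq. (1) is the computation behind Calderón's reproducing formula, and Euclidean covariances were studied as scale mixtures of self-convolutions by Gneiting [7]. Controlling low frequencies by an $L^1$ norm and high frequencies by derivatives is the device used by Nash [11]. Testing against a concentrated bump is a standard way to bound a spectral measure. Inequalities like Lemma 6 are known, see Platonov [12] for rank one. Our contribution is only to combine these ideas into a proof of the criterion.

### 1.3 Goals and Structure of the Work

We address two questions.

**Question 1.** *Can the threshold $d/2$ be found without computing or estimating the Plancherel density?*

**Question 2.** *Does the criterion hold when the group is not semisimple?*

Section 2 states the facts that we quote. Section 3 answers both questions affirmatively in Theorem 8 and recovers [2, Th. 21] as Corollary 10. Section 4 treats positive definite matrices.

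## 2 Symmetric Spaces

The material of this section is standard and can be found in [6, 9].

### 2.1 Definition and Geodesics

**Definition 3.** *Let $G$ be a connected Lie group, and let $H$ be a compact subgroup that is open in the fixed point group of an involutive automorphism of $G$. The quotient $M=G/H$ with a $G$-invariant Riemannian metric is called a symmetric space.*

We put $d=\dim M\ge1$ and $o=eH$. The Riemannian volume is $\mathrm dx$ and the Laplace–Beltrami operator is $\Delta$. The tangent space $T_oM$ is identified with the $(-1)$-eigenspace $\mathfrak p$ of the involution in the Lie algebra of $G$.

The Riemannian exponential map at $o$ is $\operatorname{Exp}X=\exp(X)o$. In other words, geodesics through $o$ are orbits of one-parameter subgroups. The group $H$ acts on $\mathfrak p$ by orthogonal maps, and $\operatorname{Exp}$ is $H$-equivariant.

### 2.2 Harmonic Analysis

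A *spherical function* is a continuous function $\varphi$ on $G$ with $\varphi(e)=1$ and $\int_H\varphi(g_1hg_2)\,\mathrm dh=\varphi(g_1)\varphi(g_2)$, where $\mathrm dh$ is the Haar probability measure. It is $H$-bi-invariant, so we also view it as a function on $M$.

Let $\{\varphi_\lambda\}_{\lambda\in\Lambda_+}$ be the non-negative definite spherical functions, with the topology of locally uniform convergence. Non-negative definiteness gives $|\varphi_\lambda|\le1$. The spherical Fourier transform of an $H$-invariant function $f\in C_c^\infty(M)$ is

$$\hat f(\lambda)=\int_Mf(x)\,\overline{\varphi_\lambda(x)}\,\mathrm dx.\tag{2}$$

**Result 4.**

- *Each $\varphi_\lambda$ is smooth, and $\Delta\varphi_\lambda=-E(\lambda)\varphi_\lambda$ for some number $E(\lambda)$* [9, Ch. IV, §2].
- *There is a unique positive Radon measure $m$ on $\Lambda_+$, called the Plancherel measure, such that for all $H$-invariant $f\in C_c^\infty(M)$*

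$$\int_M|f|^2\,\mathrm dx=\int_{\Lambda_+}|\hat f|^2\,\mathrm dm.\tag{3}$$

The second item is Godement's theorem [8], see also [6, Ch. 6] and [4, Eq. (13)]. It holds whenever the convolution algebra of bi-invariant functions is commutative, even for discrete groups, and says nothing about dimension or growth. Since $\Lambda_+$ is locally compact and second countable, $m$ is $\sigma$-finite.

The next result serves only to match our notation with that of [2]. It is not used in the proof of Theorem 8.

**Result 5** (Harish-Chandra; [9, Ch. IV, in particular Th. 7.5]). *Let $G$ be noncompact and semisimple with finite center, let $H$ be a maximal compact subgroup, and let the metric come from the Killing form. Then $m$ is carried by the spherical functions indexed by the positive Weyl chamber $\mathfrak a_+^*$, and there*

$$\mathrm dm(\lambda)=\mathrm{const}\cdot|c(\lambda)|^{-2}\,\mathrm d\lambda,\qquad E(\lambda)=|\lambda|^2+|\rho|^2.\tag{4}$$

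*Here $c$ is the Harish-Chandra $c$-function and $\rho$ is half the sum of the positive roots, counted with multiplicity.*

## 3 Matérn Kernels on Symmetric Spaces

### 3.1 Spherical Functions near the Base Point

We need one inequality, the analogue of $\cos t\ge1-t^2/2$.

**Lemma 6.** *For all $\lambda\in\Lambda_+$ and $X\in\mathfrak p$ we have $E(\lambda)\ge0$ and*

$$\operatorname{Re}\varphi_\lambda(\operatorname{Exp}X)\ge1-\tfrac12E(\lambda)|X|^2.\tag{5}$$

*Proof.* Take an orthonormal basis $X_1,\dots,X_d$ of $\mathfrak p$ with $X=|X|X_1$. The function $u_j(t)=\varphi_\lambda(\exp tX_j)$ is smooth and non-negative definite on $\mathbb R$, and $u_j(0)=1$. By Bochner's theorem it is the characteristic function of a real random variable $\xi_j$, and $\mathbb E\,\xi_j^2=-u_j''(0)$.

The Laplacian at $o$ is the sum of the second derivatives along $d$ orthonormal geodesics, so $E(\lambda)=\sum_j\mathbb E\,\xi_j^2\ge0$. Hence

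$$\operatorname{Re}\varphi_\lambda(\operatorname{Exp}X)=\mathbb E\cos(|X|\xi_1)\ge1-\tfrac12|X|^2\,\mathbb E\,\xi_1^2\ge1-\tfrac12E(\lambda)|X|^2.\qquad\square$$

### 3.2 Existence of Matérn Kernels

**Definition 7.** *For $\nu,\kappa,\sigma>0$ the Matérn kernel is*

$$k_{\nu,\kappa,\sigma^2}(g_1H,g_2H)=\sigma^2\int_{\Lambda_+}\Big(\frac{2\nu}{\kappa^2}+E(\lambda)\Big)^{-\nu}\varphi_\lambda(g_2^{-1}g_1)\,\mathrm dm(\lambda).\tag{6}$$

*It is called well defined if $(2\nu/\kappa^2+E)^{-\nu}\in L^1(m)\cap L^2(m)$.*

**Theorem 8.** *On any symmetric space of dimension $d$, the kernel $k_{\nu,\kappa,\sigma^2}$ is well defined exactly when $\nu>d/2$.*

*Proof.* Put $s=s(\lambda)=\sqrt{1+E(\lambda)}\ge1$. The density in Definition 7 is comparable to $s^{-2\nu}$. It is bounded, so it lies in $L^2(m)$ whenever it lies in $L^1(m)$. We therefore have to decide when $\int s^{-2\nu}\,\mathrm dm$ is finite.

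Fix $\varepsilon\in(0,1]$ smaller than the injectivity radius at $o$. Fix a nonzero smooth radial function $\psi\ge0$ on $\mathfrak p$, supported in $\{|X|<\varepsilon\}$. For $0<r\le1$ define an $H$-invariant function $f_r\in C_c^\infty(M)$ by

$$f_r(\operatorname{Exp}X)=r^{-d}\psi(X/r)\quad\text{for }|X|<\varepsilon,\qquad f_r=0\quad\text{elsewhere}.$$

Fix also an integer $N>\nu/2$. In the coordinates $X$ on the compact ball $|X|\le\varepsilon$, the volume density lies between two positive constants, and $(1-\Delta)^N$ is a differential operator of order $2N$ with bounded coefficients. Each derivative of $\psi(X/r)$ contributes a factor $r^{-1}$, so the substitution $X=rY$ gives

$$\int_Mf_r\,\mathrm dx\asymp1,\qquad\int_Mf_r^2\,\mathrm dx\asymp r^{-d},\qquad\int_M|(1-\Delta)^Nf_r|\,\mathrm dx\lesssim r^{-2N}.\tag{7}$$

If $r\le1/s$, then Lemma 6 gives $\frac12\le\operatorname{Re}\varphi_\lambda\le|\varphi_\lambda|\le1$ on the support of $f_r$. Since $f_r\ge0$,

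$$|\hat f_r(\lambda)|\asymp1\qquad\text{for }0<r\le1/s.\tag{8}$$

Integration by parts shows that the transform of $(1-\Delta)^Nf_r$ is $s^{2N}\hat f_r$. By Eq. (7) and $|\varphi_\lambda|\le1$,

$$|\hat f_r(\lambda)|\lesssim(rs)^{-2N}\qquad\text{for }0<r\le1.\tag{9}$$

These two bounds give the analogue of Eq. (1):

$$\int_0^1|\hat f_r(\lambda)|^2\,r^{2\nu-1}\,\mathrm dr\asymp s^{-2\nu}.\tag{10}$$

Indeed, by Eq. (8) the range $r\le1/s$ contributes $\asymp s^{-2\nu}$. By Eq. (9) the remaining range contributes at most a constant times $s^{-4N}\int_{1/s}^\infty r^{2\nu-4N-1}\,\mathrm dr=s^{-2\nu}/(4N-2\nu)$.

Now integrate Eq. (10) against $m$. The integrand is non-negative and continuous in $(r,\lambda)$, so Tonelli's theorem applies. Together with Eq. (3) and Eq. (7) it yields

$$\int_{\Lambda_+}s^{-2\nu}\,\mathrm dm\;\asymp\;\int_0^1\Big(\int_Mf_r^2\,\mathrm dx\Big)r^{2\nu-1}\,\mathrm dr\;\asymp\;\int_0^1r^{2\nu-d-1}\,\mathrm dr.\tag{11}$$

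The last integral is finite if and only if $\nu>d/2$. $\square$

**Remark 9.** *For $d/2\le\nu\le d/2+1$ one may take $N=d$, and the constants in Eq. (11) are then uniform in $\nu$. Hence for fixed $\kappa$ the variance $k_{\nu,\kappa,\sigma^2}(o,o)$ is of exact order $\sigma^2/(2\nu-d)$ as $\nu\downarrow d/2$.*

### 3.3 The Noncompact Semisimple Case

**Corollary 10** ([2, Th. 21]). *Let $G/H$ be as in Result 5, let $d=\dim G/H$ and let $\nu,\kappa>0$. Then*

$$\Big(\frac{2\nu}{\kappa^2}+|\lambda|^2+|\rho|^2\Big)^{-\nu}\in L^1\big(\mathfrak a_+^*,|c(\lambda)|^{-2}\mathrm d\lambda\big)\cap L^2\big(\mathfrak a_+^*,|c(\lambda)|^{-2}\mathrm d\lambda\big)\tag{12}$$

*if and only if $\nu>d/2$.*

*Proof.* By Eq. (4), condition (12) is the condition of Definition 7, so Theorem 8 applies. $\square$

**Remark 11.** *Result 5 is a deep theorem, and its usual proofs do use information about $c$. It is not an additional input compared with [2], where it already underlies both the formula for the kernel and the meaning of condition (12). The proof in [2] goes on to estimate the explicit expression for $c$. Here the threshold is established before $m$ is identified, and Result 5 only supplies the name of the measure.*

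## 4 Application to Positive Definite Matrices

The principal example in [2] is the space $\mathcal P_n$ of real symmetric positive definite $n\times n$ matrices. The general linear group is not semisimple, so [2] reaches this space by splitting off the determinant. Theorem 8 applies to it directly.

**Corollary 12.** *On $\mathcal P_n$ with an affine-invariant metric, the kernel $k_{\nu,\kappa,\sigma^2}$ is well defined exactly when $\nu>n(n+1)/4$.*

*Proof.* The connected group $\mathrm{GL}_n^+(\mathbb R)$ of matrices with positive determinant acts transitively on $\mathcal P_n$ by $\mathbf Y\mapsto\mathbf M\mathbf Y\mathbf M^\top$. The stabilizer of the identity matrix is the compact group $\mathrm{SO}_n(\mathbb R)$, which is the fixed point group of the involution $\mathbf M\mapsto(\mathbf M^\top)^{-1}$. Thus $\mathcal P_n$ satisfies Definition 3 with $d=n(n+1)/2$, and Theorem 8 gives the claim. $\square$

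## References

[1] J.-Ph. Anker and L. Ji. Heat Kernel and Green Function Estimates on Noncompact Symmetric Spaces. *Geometric and Functional Analysis*, 9:1035–1091, 1999.

[2] I. Azangulov. *Algorithms for Gaussian Processes on Some Geometric Structures*. Master's thesis, St Petersburg State University, 2022.

[3] I. Azangulov, A. Smolensky, A. Terenin, and V. Borovitskiy. Stationary Kernels and Gaussian Processes on Lie Groups and their Homogeneous Spaces II: non-compact symmetric spaces. *Journal of Machine Learning Research*, 25, 2024. arXiv:2301.13088.

[4] C. Berg. A Unified View of Space-Time Covariance Functions through Gelfand Pairs, 2020. arXiv:2004.12842.

[5] E. De Vito, N. Mücke, and L. Rosasco. Reproducing Kernel Hilbert Spaces on Manifolds: Sobolev and Diffusion Spaces, 2019. arXiv:1905.10913.

[6] G. van Dijk. *Introduction to Harmonic Analysis and Generalized Gelfand Pairs*. De Gruyter, 2009.

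[7] T. Gneiting. Radial Positive Definite Functions Generated by Euclid's Hat. *Journal of Multivariate Analysis*, 69(1):88–119, 1999.

[8] R. Godement. Introduction aux travaux de A. Selberg. *Séminaire Bourbaki*, exposé 144, pages 95–110, 1958.

[9] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[10] A. Martini. Spectral Theory for Commutative Algebras of Differential Operators on Lie Groups, 2010. arXiv:1007.5248.

[11] J. Nash. Continuity of Solutions of Parabolic and Elliptic Equations. *American Journal of Mathematics*, 80(4):931–954, 1958.

[12] S. S. Platonov. Approximation of Functions in the $L_2$ Metric on Noncompact Symmetric Spaces of Rank 1. *Algebra i Analiz*, 11(1):244–270, 1999.
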